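# A Small Fraction of the Hessian Does Not Improve the Chebyshev Bound for Deterministic Parallel Minimization of Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization, by parallel function evaluations, of quadratics in $n$ variables whose Hessians have spectrum in $[1,\kappa]$. The initial gradient is given. We prove that a deterministic method using $k\le n/400$ cycles, and at most $10^{-7}n^2$ function values in all, has worst case relative error at least $1/T_{k+1}(\frac{\kappa+1}{\kappa-1})$. This is exactly the error of the Chebyshev iteration, which needs only $2n$ values per cycle. The bound holds for arbitrary linear measurements of the Hessian and has an exact analogue for every continuous matrix function. It determines the deterministic number of cycles, within an absolute factor, for every number $p\ge 2n$ of processors. For randomized methods we prove the same error bound up to a factor $1-o(1)$ when $p\le n^{2-a}$, $k\le n^{a/9}$ and $2\le\kappa\le n^{a/9}$, with $a\in(0,1]$ fixed.

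## 1. Introduction.

This paper gives lower bounds for optimization methods that use extra processors to learn part of the Hessian. The bounds concern quadratic functions, and they place no restriction on where the function is evaluated or how its values are used.

The problem is

$$\min_{x\in R^n} f(x)=\tfrac12x^THx-b^Tx,\qquad I\preceq H\preceq\kappa I,\tag{1.1}$$

where $\kappa>1$ and the unit vector $b=-\nabla f(0)$ are known, and the symmetric matrix $H$ is not. In one *cycle*, $p$ processors each evaluate $f$ once. With $x_*=H^{-1}b$, we measure the error by

$$\rho_s(x)=\frac{\|H^s(x-x_*)\|}{\|H^sx_*\|},\qquad s\in\{0,\tfrac12,1\}.$$

These are the relative distance to the minimizer, the square root of the relative error in $f$, and the relative gradient norm.

On the order of $n$ processors supply a gradient in each cycle, and about $n^2/2$ supply a Hessian. Byrd, Schnabel, and Shultz (1987) designed methods for the range in between. Their methods use $(q+1)(n+1)$ processors to obtain a gradient and $q$ Hessian-vector products at each step. Several of them solve (1.1) in $m=n/q$ steps and converge $m$-step quadratically on more general functions. One might hope that a better choice of evaluations would accelerate convergence long before step $m$. We show that, for deterministic methods, the worst case gain over the Chebyshev iteration is exactly zero during a fixed fraction of those $m$ steps.

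Most earlier lower bounds for (1.1) count matrix-vector products. The deterministic theory is due to Nemirovsky and Yudin (1983) and Nemirovsky (1992). Randomized methods are treated by Braverman, Hazan, Simchowitz, and Woodworth (2020), Dereziński, Epperly, and Meyer (2026), and Shamir (2026). The bound of Dereziński et al. is about $\frac14\sqrt\kappa\log(1/\varepsilon)$ products for accuracy $\varepsilon$, half the Chebyshev count. Novoselov et al. (2026, Lemma A.9) allow batches of gradients, in a dimension much larger than the batch. None of these results covers $p\ge n$ function values per cycle, since $n$ products determine $H$.

Dorn et al. (2026) prove that $\Omega(n\min\{n,\sqrt\kappa\})$ function values are needed at sufficiently small error. This bounds the total work, but leaves room for a speedup proportional to $p/n$. Kacham and Woodruff (2023) study rounds of $p$ general linear measurements of a matrix, as we do, and show that low rank recovery takes $\Omega(\log(n^2/p)/\log\log n)$ rounds. Parallel lower bounds for nonquadratic functions, such as those of Diakonikolas and Guzmán (2020), hold even when whole Hessians are supplied, so they do not distinguish part of a Hessian from all of it.

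Section 2 defines the class of methods. Section 3 proves the exact deterministic bound. The difficulty there is that far more than $n$ measurements are made, so the usual hard tridiagonal matrix cannot be placed in a subspace that the method has not examined. Section 4 treats randomized methods by a different argument. It also shows that the deterministic theorem for matrix functions does not carry over to them in its full range. Section 5 gives conclusions.

**Notation**

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle M,N\rangle=\operatorname{tr}M^TN$. The Chebyshev polynomial of degree $k$ is $T_k$, and $\sigma=(\kappa+1)/(\kappa-1)$.

For a linear space $\mathcal N$ of symmetric matrices with orthonormal basis $\{N_i\}$, let $G(\mathcal N)=\sum_iN_i^2$. This does not depend on the basis.

## 2. Algorithms.

Write $H=\lambda(W)$, where $\lambda(t)=\frac{\kappa+1}2+\frac{\kappa-1}2t$. Then $W$ ranges over the symmetric matrices with $\|W\|\le1$. A *measurement* is a number $\langle M,W\rangle$, where $M$ is a symmetric matrix chosen by the method. Evaluating $f(x)$ is equivalent to the measurement $M=xx^T$. A gradient or a Hessian-vector product amounts to $n$ measurements.

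**Algorithm 2.1.**

1) For $j=1,\dots,k$: choose a list of matrices $M$ from the results of earlier cycles, and receive all the numbers $\langle M,W\rangle$ in parallel.

2) Return a point $x$ determined by the results.

We call this a *$(k,\ell)$-method* if it makes at most $\ell$ measurements in all. Its rules are defined for all possible answers. A randomized method has Borel rules that also depend on an independent random seed. When applied to (1.1), all the methods of Byrd, Schnabel, and Shultz have this form.

**The error measure**

It takes no more work to treat the computation of $\varphi(W)b$ for a general function $\varphi$. Let $\varphi,\omega,\psi$ be continuous on $[-1,1]$, with $\omega,\psi>0$, and define

$$\operatorname{err}(x;W)=\frac{\|\omega(W)(x-\varphi(W)b)\|}{\|\psi(W)b\|},\qquad
E_k=\min_{\deg P\le k}\ \max_{|t|\le1}\frac{\omega(t)}{\psi(t)}\,|\varphi(t)-P(t)|.$$

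For $\omega=\psi=1$, the number $E_k$ is the error of best uniform approximation to $\varphi$. For $\varphi=1/\lambda$, $\omega=\lambda^s$ and $\psi=\lambda^{s-1}$, we obtain

$$\operatorname{err}=\rho_s,\qquad E_k=1/T_{k+1}(\sigma).\tag{2.1}$$

**Two standard methods**

Let $P_*$ attain $E_k$. The *polynomial method* returns $P_*(W)b$. It uses one product with $W$ per cycle and has error at most $E_k$. For (1.1) it is the Chebyshev iteration, and $2n$ function values per cycle suffice, because central differences are exact on quadratics.

*Newton's method* determines $H$ from $n(n+1)/2$ function values and returns $x_*$.

## 3. Analysis of Deterministic Methods.

In this section we show that the polynomial method is exactly optimal under the following assumptions.

**Assumptions 3.1.**

The integers $k$ and $\ell$ satisfy $1\le k\le n/400$ and $1\le\ell\le10^{-7}n^2$.

The first lemma provides a hard problem for polynomial methods. Its argument is classical; see Greenbaum (1979), and Amsel et al. (2023) for general matrix functions. We number the coordinates of $R^{k+2}$ from $0$ to $k+1$.

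**Lemma 3.1.**

If $E_k>0$, there is a symmetric tridiagonal matrix $J$ of order $k+2$, with $\|J\|\le1$, such that

$$\|\omega(J)(y-\varphi(J)e_0)\|\ge E_k\|\psi(J)e_0\|\quad\text{whenever }y_{k+1}=0.$$

**Proof.** By the alternation theorem, $(\omega/\psi)(\varphi-P_*)$ takes the values $\pm E_k$ alternately at points $t_0<\dots<t_{k+1}$ of $[-1,1]$. Let $\pi$ be the probability measure on these points with masses proportional to

$$\Big(\omega(t_i)\psi(t_i)\prod_{l\ne i}|t_i-t_l|\Big)^{-1}.$$

For $\deg P\le k$, the integral $\int\omega^2(\varphi-P_*)P\,d\pi$ is a multiple of the divided difference $P[t_0,\dots,t_{k+1}]$, which is zero. Hence

$$\int\omega^2(\varphi-P)^2d\pi\ge\int\omega^2(\varphi-P_*)^2d\pi=E_k^2\int\psi^2d\pi .$$

Take $J$ to be the Jacobi matrix of $\pi$. Then $\pi$ is the spectral measure of $J$ at $e_0$, and the vectors with $y_{k+1}=0$ are exactly the vectors $P(J)e_0$ with $\deg P\le k$. □

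We will embed $J$ in $W$, one row per cycle. Each new row disturbs the earlier measurements, and we cancel the disturbance on the orthogonal complement of the embedded rows. This works when the measurements are not concentrated on a few directions. The next lemma removes any such concentration by a change of variables that is the identity on most of $R^n$. It uses a determinant potential in the manner of Forster (2002) and of operator scaling (Gurvits (2004)).

**Lemma 3.2.**

Let $\mathcal M$ be a space of symmetric matrices of dimension at most $r$, let $U$ be a subspace of $R^n$, and let $\gamma>0$. There is a symmetric matrix $A$ with

$$0\preceq A\preceq I,\qquad AU=0,\qquad \operatorname{rank}(I-A)\le\dim U+r/\gamma,\qquad G(A\mathcal MA)\preceq\gamma I.$$

**Proof.** By compressing $\mathcal M$ to $U^\perp$ and extending $A$ by zero, we may assume that $U=0$. Let $\{M_i\}$ be a basis of $\mathcal M$. For $0\preceq S\preceq I$, put $A=S^{1/2}$ and $N_i=AM_iA$, and let $\Gamma$ be the Gram matrix of the $N_i$. Thus $\Gamma_{ij}=\operatorname{tr}(SM_iSM_j)$. For $\delta>0$ define

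$$G_\delta(A)=\sum_{i,j}[(\delta I+\Gamma)^{-1}]_{ij}N_iN_j .$$

This is continuous in $A$. Diagonalizing $\Gamma$ gives

$$G_\delta(A)=\sum_l\frac{g_l}{\delta+g_l}\tilde N_l^2,$$

where the $g_l$ are the nonzero eigenvalues of $\Gamma$ and the $\tilde N_l$ form an orthonormal basis of $A\mathcal MA$. So $G_\delta(A)$ is positive semidefinite, has trace at most $r$, and increases to $G(A\mathcal MA)$ as $\delta\downarrow0$.

Now minimize

$$\Phi(S)=\tfrac12\log\det(\delta I+\Gamma)-\gamma\log\det S$$

over $0\prec S\preceq I$. The first term is bounded below, and the second tends to $+\infty$ as $S$ becomes singular. Thus a minimizer $S=A_\delta^2$ exists. For symmetric $X$, the derivative of $\Phi(A_\delta(I+hX)A_\delta)$ at $h=0$ is

$$\operatorname{tr}X(G_\delta(A_\delta)-\gamma I).$$

It is nonnegative for every direction $X$ that is feasible for small $h>0$.

Every $X\preceq0$ is feasible, so $G_\delta(A_\delta)\preceq\gamma I$. The orthogonal projector onto the range of $I-A_\delta$ is also feasible, so

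$$\gamma\operatorname{rank}(I-A_\delta)\le\operatorname{tr}G_\delta(A_\delta)\le r.$$

Let $A$ be a limit point of $A_\delta$ as $\delta\to0$. The rank bound passes to the limit. For $\delta\le\delta'$ we have $G_{\delta'}(A_\delta)\preceq G_\delta(A_\delta)\preceq\gamma I$. Letting first $\delta\to0$ and then $\delta'\to0$ gives $G(A\mathcal MA)\preceq\gamma I$. □

From now on we fix $r=2\cdot10^{-7}n^2$ and $\gamma=n/4000$.

**Definition**

A unit vector $w$ is *quiet* for a space $\mathcal N$ if $\|Nw\|\le\|N\|_F/12$ for every $N\in\mathcal N$.

**Lemma 3.3.**

Let $n\ge32$. Let $\mathcal N$ and $\mathcal N'$ have dimension at most $r$, with $G(\mathcal N),G(\mathcal N')\preceq\gamma I$. Then every subspace $L\subset R^n$ of dimension at least $n/2$ contains a vector that is quiet for both.

**Proof.** Let $g$ be a standard Gaussian vector in $L$, let $\{N_i\}$ be an orthonormal basis of $\mathcal N$, and put $B=\sum_iN_igg^TN_i$. Then

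$$\|Ng\|^2\le\|B\|\,\|N\|_F^2\quad(N\in\mathcal N),\qquad \mathbb EB\preceq G(\mathcal N)\preceq\gamma I.$$

The $(\mu,\nu)$ entry of $B$ is $g^TQ_{\mu\nu}g$, where $Q_{\mu\nu}=\sum_iN_ie_\mu e_\nu^TN_i$. Its variance is at most $2\|Q_{\mu\nu}\|_F^2$. Therefore

$$\mathbb E\|B-\mathbb EB\|_F^2\le2\sum_{\mu,\nu}\|Q_{\mu\nu}\|_F^2=2\sum_{i,j}\langle N_i,N_j\rangle^2\le2r.$$

So $\|B\|\le\gamma+3\sqrt r$, except with probability at most $2/9$. The same holds for $\mathcal N'$. By Chebyshev's inequality, $\|g\|^2\ge n/4$, except with probability at most $8/\dim L\le1/2$.

Some $g$ satisfies all three conditions. Since $4(\gamma+3\sqrt r)/n<1/144$, the vector $g/\|g\|$ is quiet for both spaces. □

The following lemma carries out the cancellation.

**Lemma 3.4.**

Let $0\preceq A\preceq I$ and $Y=\ker(I-A)$. Let $v,w\in Y$ be orthonormal and quiet for $A\mathcal MA$. Let $z\in Y$ satisfy $\|z\|^2\le8$, and put $D=\frac12(wz^T+zw^T)$. Then there is a symmetric matrix $C$ that vanishes on $v$, $w$ and $\ker A$, with

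$$\|C\|_F\le\tfrac14,\qquad D+C\perp\mathcal M.$$

**Proof.** Put $\mathcal N=A\mathcal MA$ and $Q=I-vv^T-ww^T$. For $N\in\mathcal N$,

$$\|QNQ\|_F^2\ge\|N\|_F^2-2\|Nv\|^2-2\|Nw\|^2\ge\tfrac{35}{36}\|N\|_F^2,$$

and so

$$|\langle N,D\rangle|=|z^TNw|\le\tfrac{\sqrt8}{12}\|N\|_F\le\tfrac14\|QNQ\|_F.$$

Thus $QNQ\mapsto-\langle N,D\rangle$ is a well defined linear functional on $Q\mathcal NQ$ of norm at most $1/4$. Let $C'\in Q\mathcal NQ$ represent it. Then $D+C'\perp\mathcal N$.

Take $C=AC'A$. It has the required norm and vanishes on $v$, $w$ and $\ker A$. Since $ADA=D$, every $M\in\mathcal M$ satisfies $\langle M,D+C\rangle=\langle AMA,D+C'\rangle=0$. □

We now prove the main result. The remaining issue is that up to $n/400$ corrections, each of constant size, must add up to a matrix of norm at most one. We collect them alternately in two matrices, and make each correction vanish on the large eigenvectors of the matrix that receives it.

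**Theorem 3.1.**

Under Assumptions 3.1, for every deterministic $(k,\ell)$-method there is a symmetric $W$ with $\|W\|\le1$ on which its output satisfies $\operatorname{err}(x;W)\ge E_k$. If also $\ell\ge kn$, the least worst case error of such methods equals $E_k$. In particular, for problem (1.1) and each $\rho_s$, it then equals $1/T_{k+1}(\sigma)$.

**Proof.** The polynomial method gives the upper bound. For the lower bound we may assume $E_k>0$. Let $J$ be given by Lemma 3.1, with diagonal $\alpha_0,\dots,\alpha_{k+1}$ and off-diagonal $\beta_0,\dots,\beta_k$.

We construct orthonormal vectors $v_0=b,v_1,\dots,v_{k+1}$ and symmetric matrices $R_1,\dots,R_{k+1}$, starting from $R_{-1}=R_0=0$. Put

$$P_j=I-v_jv_j^T,\qquad F_j=R_j+P_jR_{j-1}P_j,$$

$$W_j=\sum_{i\le j}\alpha_iv_iv_i^T+\sum_{i<j}\beta_i(v_iv_{i+1}^T+v_{i+1}v_i^T)+F_j .$$

Cycle $j$ will be answered using $W_j$. Let $\mathcal M_j$ be the span of the measurement matrices of cycles $1,\dots,j$, with $\mathcal M_0=0$ and $\mathcal M_{k+1}=\mathcal M_k$. Let $Z_j$ be the span of the eigenvectors of $R_j$ whose eigenvalues exceed $1/4$ in absolute value.

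Let $A_0=I$. For $j\ge1$, let $A_j$ be given by Lemma 3.2 for the spaces

$$\mathcal M_j'=\mathcal M_j+\operatorname{span}\{R_{j-1}\},\qquad U_j=\operatorname{span}\{v_0,\dots,v_{j-1}\}+Z_{j-1}.$$

This is allowed because $\dim\mathcal M'_j\le\ell+1\le r$. Both spaces are zero for $j=0$. Put $Y_j=\ker(I-A_j)$ and $\mathcal N_j=A_j\mathcal M_j'A_j$, and note that $Y_j\perp U_j$. The queries of cycle $j$ depend only on earlier answers, so $A_j$, $Y_j$ and $\mathcal N_j$ are determined before $v_j$ is chosen.

We maintain the following properties, which hold for $j=0$.

(a) $v_j\in Y_j$, and $v_j$ is quiet for $\mathcal N_j$.

(b) $R_j$ vanishes on $v_0,\dots,v_j$, and $\|R_j\|\le\frac12$ and $\|R_j\|_F^2\le3j$.

Suppose they hold through index $j\le k$. Then $\|F_j\|\le1$, and $F_j$ vanishes on $v_0,\dots,v_j$.

We first choose $v_{j+1}$. By (b), $\dim Z_i\le48i$ for $0\le i\le j$. Hence $U_j$ and $U_{j+1}$ have dimension at most $50k\le n/8$. So $Y_j$ and $Y_{j+1}$ have codimension at most $n/8+r/\gamma<n/6$, and

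$$L=\{w\in Y_j\cap Y_{j+1}:F_jw\in Y_j\}$$

has dimension at least $n/2$. By Lemma 3.3, there is a $w\in L$ that is quiet for $\mathcal N_j$ and $\mathcal N_{j+1}$. Set $v_{j+1}=w$. It is orthogonal to $v_0,\dots,v_j$, and (a) holds for $j+1$.

Next we choose $R_{j+1}$. Put

$$z=2\beta_jv_j+(\alpha_{j+1}+w^TF_jw)w-2F_jw\in Y_j.$$

Write $F_jw=\mu w+u$ with $u\perp w$. Since $F_jv_j=0$, we also have $u\perp v_j$. Therefore

$$\|z\|^2=4\beta_j^2+(\alpha_{j+1}-\mu)^2+4\|u\|^2\le4(\beta_j^2+\alpha_{j+1}^2)+4\|F_jw\|^2\le8.$$

Apply Lemma 3.4 to $A_j,\mathcal M_j',v_j,w,z$, obtaining $D$ and $C$. With $Q=P_jP_{j+1}$, set

$$R_{j+1}=QR_{j-1}Q+C.$$

Then $F_{j+1}=P_{j+1}F_jP_{j+1}+C$. Expanding this product gives

$$W_{j+1}-W_j=D+C\perp\mathcal M_j'.\tag{3.1}$$

We now verify (b) for $j+1$. Both terms of $R_{j+1}$ vanish on $v_0,\dots,v_{j+1}$. The vectors $v_j$ and $w$ are orthogonal to $Z_{j-1}$, and $C$ vanishes on $Z_{j-1}\subset\ker A_j$. So $Z_{j-1}$ is invariant under $R_{j+1}$, which agrees with $R_{j-1}$ there. On $Z_{j-1}^\perp$, each of $QR_{j-1}Q$ and $C$ has norm at most $1/4$. Hence $\|R_{j+1}\|\le1/2$.

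Since $QCQ=C$ and $R_{j-1}\in\mathcal M_j'$, equation (3.1) gives

$$\langle QR_{j-1}Q,C\rangle=\langle R_{j-1},C\rangle=-z^TR_{j-1}w\le\sqrt2 .$$

Thus

$$\|R_{j+1}\|_F^2\le\|R_{j-1}\|_F^2+2\sqrt2+\tfrac1{16}\le3(j+1),$$

and the induction is complete.

In the last step, $j=k$, the choice of $w$ does not depend on $\beta_k$. Perform that step twice with the same $w$, once with $\beta_k$ and once with $-\beta_k$. Let $V=[v_0,\dots,v_{k+1}]$ and $\Omega=\operatorname{diag}(1,\dots,1,-1)$. We obtain

$$W^+=VJV^T+F^+,\qquad W^-=V\Omega J\Omega V^T+F^-,$$

where $F^\pm V=0$ and $\|F^\pm\|\le1$. So $\|W^\pm\|\le1$. By (3.1), $W^\pm-W_j\perp\mathcal M_j$ for each $j\le k$. Both matrices therefore reproduce all the answers, and the method returns the same $x$ for both.

Let $y=V^Tx$. The range of $V$ is invariant under $W^\pm$, and $\Omega e_0=e_0$. Hence

$$\operatorname{err}(x;W^+)\ge\frac{\|\omega(J)(y-\varphi(J)e_0)\|}{\|\psi(J)e_0\|},\qquad
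\operatorname{err}(x;W^-)\ge\frac{\|\omega(J)(\Omega y-\varphi(J)e_0)\|}{\|\psi(J)e_0\|}.$$

The last coordinate of $(y+\Omega y)/2$ is zero. By the triangle inequality and Lemma 3.1, the average of the two errors is at least $E_k$. □

The theorem determines the attainable parallel speedup.

**Corollary 3.1.**

Let $p\ge2n$ and $0<\varepsilon<1$. Let $K$ be the least $k\ge1$ with $T_{k+1}(\sigma)\ge1/\varepsilon$. Let $K_p$ be the least $k\ge1$ for which some deterministic method, using $k$ cycles of $p$ function values, guarantees $\rho_s\le\varepsilon$ on (1.1). Then

$$\min\Big\{K,\Big\lceil\frac{10^{-7}n^2}p\Big\rceil\Big\}\le K_p\le\min\Big\{K,\Big\lceil\frac{n(n+1)}{2p}\Big\rceil\Big\}.$$

In particular, $K_p=K$ whenever $2n\le p\le10^{-7}n^2/K$. For $\kappa\ge2$ and $\varepsilon\le1/2$,

$$K_p=\Theta\big(\min\{\sqrt\kappa\log(1/\varepsilon),\ \lceil n^2/p\rceil\}\big).$$

**Proof.** The two methods of Section 2 give the upper bound. If $K_pp\le10^{-7}n^2$, then Assumptions 3.1 hold with $k=K_p$ and $\ell=K_pp$, so $K_p\ge K$. The last statement follows from $T_j(\sigma)=\cosh\big(j\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)$. □

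## 4. Analysis of Randomized Methods.

The matrix in Theorem 3.1 depends on the queries. For randomized methods we instead use a fixed distribution, in which the vectors $v_j$ are linked by random rotations. This is a continuous version of pointer chasing (see Nisan and Wigderson (1993)). We add a small noise to limit the information in an exact measurement, and so we need the following notion.

**Definition**

Let $E_k>0$ and $0<\eta<1/2$. A number $\theta\in(0,1]$ is a *tolerance* if, for all $n$, all $x$, and all symmetric $W,\tilde W$ of norm at most one with $\|W-\tilde W\|\le\theta$,

$$\operatorname{err}(x;W)\ge(1-\eta)E_k\quad\text{implies}\quad\operatorname{err}(x;\tilde W)\ge(1-2\eta)E_k.$$

A tolerance always exists. By the Weierstrass theorem, $\varphi(W)$, $\omega(W)$ and $\psi(W)$ are uniformly continuous in $W$, independently of $n$. If each changes by at most $\zeta$ in norm, the new error is at least $(1-O(\zeta))\operatorname{err}(x;W)-O(\zeta)$.

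For $\rho_s$ one may take

$$\theta=\eta E_k/(2\kappa).\tag{4.1}$$

Indeed, then $\|H-\tilde H\|\le\zeta:=\eta E_k/4$. The norms $\|H^s\cdot\|$ and $\|\tilde H^s\cdot\|$ agree within a factor $1+\zeta$. Also $\tilde x_*-x_*=\tilde H^{-1}(H-\tilde H)x_*$, so $\|\tilde H^s(\tilde x_*-x_*)\|\le\zeta\|\tilde H^sx_*\|$. Hence $\tilde\rho_s\ge(1+\zeta)^{-3}\rho_s-\zeta$, which suffices because $E_k\le1$.

We use one transportation inequality. If $d\ge3$ and the law of $O\in SO(d)$ has relative entropy $h$ with respect to Haar measure, then $O$ can be coupled with a Haar distributed $O'$ so that

$$\mathbb E\|O-O'\|_F^2\le8h/(d-2).\tag{4.2}$$

This is the inequality of Otto and Villani (2000), applied with the Ricci curvature $(d-2)/4$ of $SO(d)$ (Anderson, Guionnet, and Zeitouni (2010), Appendix F). The coupling can be chosen measurably in the law of $O$ (Villani (2009), Corollary 5.22).

**Theorem 4.1.**

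There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $E_k>0$ and $0<\eta<1/2$. Let $\theta$ be a tolerance, and let $\Lambda=\max\omega/\min\omega$. Suppose that $\ell\ge n$ and

$$\ell\log\Big(1+\frac{n^2}{\ell\theta^2}\Big)\le\frac{c\,\eta^4n^2}{k^4\Lambda^2}.\tag{4.3}$$

Then every randomized $(k,\ell)$-method has, on some symmetric matrix of norm at most one, error at least $(1-2\eta)E_k$ with probability at least $1-\eta$.

**Proof.** Let $d=\lfloor n/(k+2)\rfloor$. The left side of (4.3) is at least $n\log2$. So, for small $c$,

$$d\ge\frac n{6k}\ge\frac{k^3\Lambda^2}{10c\,\eta^4}\ge4.\tag{4.4}$$

We first describe the distribution. Choose $k+2$ mutually orthogonal copies of $R^d$ in $R^n$, numbered $0,\dots,k+1$, with $b$ in copy $0$. Let $O_1,\dots,O_{k+1}$ be independent and Haar distributed on $SO(d)$. With $J$ as before, let $W$ be symmetric and block tridiagonal, with diagonal blocks $\alpha_jI$ and $(j,j-1)$ blocks $\beta_{j-1}O_j$. Let it vanish on the remaining coordinates.

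The matrix $W$ is orthogonally similar to $(J\otimes I)\oplus0$, so $\|W\|\le1$. Put $v_0=b$ and $v_j=O_jv_{j-1}$. These vectors, placed in their respective copies, span an invariant subspace on which $W$ acts as $J$.

Let $\tau=\theta/12$. Let $\Delta$ be symmetric, with $(j,j-1)$ blocks $\tau d^{-1/2}\Xi_j$ and no other nonzero blocks on or below the diagonal. Here the $\Xi_j$ have independent standard normal entries. The input is

$$\tilde W=(1-6\tau)W+\Delta.$$

The standard bound $\Pr(\|\Xi_j\|>3\sqrt d)\le e^{-d/2}$ and (4.4) show that $\|\Delta\|\le6\tau$ with probability at least $1-\eta/2$. On that event,

$$\|\tilde W\|\le1,\qquad\|\tilde W-W\|\le\theta.\tag{4.5}$$

Fix the random seed of the method. Each measurement is a known constant plus a sum of $k+1$ terms, one for each subdiagonal block. We reveal these terms separately. Let $\Pi_i$ be the record of everything revealed in cycles $1,\dots,i$. Each revealed number is a function of earlier numbers and a single pair $(O_j,\Xi_j)$. By induction, the pairs remain independent conditionally on any initial part of the record.

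We next bound the mutual information between $O_j$ and $\Pi_k$. By this independence, numbers from other blocks contribute nothing in the chain rule. Orthonormalize the successive test matrices for block $j$, obtaining $N_1,\dots,N_\ell$, with $N_i=0$ for a redundant or unused test. If $N_i\ne0$, then $\langle N_i,\Xi_j\rangle$ is standard normal given $O_j$ and the past. By the Gaussian maximum entropy bound, test $i$ contributes at most

$$\tfrac12\log\big(1+d\tau^{-2}\,\mathbb E\langle N_i,O_j\rangle^2\big).$$

Bessel's inequality gives $\sum_i\langle N_i,O_j\rangle^2\le d$. By concavity, the mutual information is at most

$$h:=\frac\ell2\log\Big(1+\frac{d^2}{\ell\tau^2}\Big)\le\frac{8c\,\eta^4n^2}{k^4\Lambda^2},\tag{4.6}$$

where we used $d^2/\tau^2\le16n^2/\theta^2$.

We now show that $v_{k+1}$ is close to a vector independent of $\Pi_k$. Put $O_1'=O_1$. For $j\ge2$, apply (4.2) to the law of $O_j$ given $\Pi_{j-1}$, using a separate auxiliary random variable for each $j$. This gives a matrix $O_j'$ that is Haar distributed given $\Pi_{j-1}$, with

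$$\mathbb E\|O_j-O_j'\|_F^2\le16h/d.$$

Let $X_j$ consist of $O_j$, $\Xi_j$ and the $j$th auxiliary variable. The $X_j$ are independent given any $\Pi_i$.

The queries of cycle $j-1$ are fixed by $\Pi_{j-2}$. So the law of $O_j$ given $\Pi_{j-1}$ depends only on $\Pi_{j-2}$ and on the numbers revealed from block $j$ in cycle $j-1$. It follows that $(O_j,O_j')$ is a function of $\Pi_{j-2}$ and $X_j$.

Put $u_0=b$ and $u_j=O_j'u_{j-1}$. Fix $j\ge2$ and condition on $\Pi_{j-2}$. Each $O_i'$ with $i\le j$ is then a function of $X_i$, and $O_{j-1}'$ is Haar distributed. Hence $u_{j-1}$ is uniform on the sphere and independent of $(O_j,O_j')$. Averaging over $\Pi_{j-2}$, we get

$$\mathbb E\|(O_j-O_j')u_{j-1}\|^2\le16h/d^2.$$

Since $v_1=u_1$ and $v_j-u_j=O_j(v_{j-1}-u_{j-1})+(O_j-O_j')u_{j-1}$,

$$\mathbb E\|v_{k+1}-u_{k+1}\|\le4k\sqrt h/d.$$

The same independence shows that $u_{k+1}$ is uniform on the sphere given $\Pi_k$.

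The output $x$ is a function of $\Pi_k$. Let $x'$ be its part in copy $k+1$, and let $\chi=|v_{k+1}^Tx'|/\|x'\|$, with $\chi=0$ if $x'=0$. By (4.4) and (4.6), for small $c$,

$$\mathbb E\chi\le4k\sqrt h/d+d^{-1/2}\le\eta^2/(4\Lambda).$$

So $\chi\le\eta/(2\Lambda)$ with probability at least $1-\eta/2$.

Suppose this occurs, and let $\xi=\|\omega(W)(x-\varphi(W)b)\|$. The last block of $\varphi(W)b$ is parallel to $v_{k+1}$. Therefore

$$\xi\ge(\min\omega)\sqrt{1-\chi^2}\,\|x'\|\ge(\min\omega)\|x'\|/2.$$

Project $x$ onto the span of the $v_j$ and remove its last coordinate, which has size $\chi\|x'\|$. Lemma 3.1 then gives

$$\xi\ge E_k\|\psi(W)b\|-(\max\omega)\chi\|x'\|\ge E_k\|\psi(W)b\|-\eta\xi.$$

Thus $\operatorname{err}(x;W)\ge(1-\eta)E_k$.

Consequently, with probability at least $1-\eta$, both (4.5) and $\operatorname{err}(x;\tilde W)\ge(1-2\eta)E_k$ hold. This is true for every seed, so Fubini's theorem gives the required input. □

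**Corollary 4.1.**

Fix $\eta\in(0,1/2)$. The conclusion of Theorem 4.1 holds for all sufficiently large $n$ in each of the following cases.

(i) The functions $\varphi,\omega,\psi$ and the number $k\ge1$ are fixed, and $\ell=o(n^2)$.

(ii) The problem is (1.1) with error $\rho_s$, the number $a\in(0,1]$ is fixed, each cycle makes at most $n^{2-a}$ measurements, $1\le k\le n^{a/9}$, and $2\le\kappa\le n^{a/9}$.

**Proof.** We may assume $E_k>0$ and $\ell\ge n$. In case (i), $\theta$ is fixed and the left side of (4.3) is $o(n^2)$. In case (ii), $\Lambda\le\kappa$ and $E_k\ge6^{-k-1}$. By (4.1), the logarithm in (4.3) is $O(k+\log n)$. Finally, $k^5\kappa^2(k+\log n)=o(n^a)$. □

The condition $\ell=o(n^2)$ in (i) cannot be weakened in general, even though Theorem 3.1 allows a multiple of $n^2$.

**Example 4.1.**

Take $\varphi(t)=t^2$, $\omega=\psi=1$ and $k=1$, so that $E_1=1/2$. Let $P$ project onto a uniformly random set of $q$ coordinates, and put $\nu=q/n$. One cycle of $(q+1)n$ measurements gives $Wb$ and $WP$. Return

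$$x=\tfrac12b+\tfrac14\big(WPWb-\tfrac\nu2b\big).$$

The bias is $-(1-\nu/4)(W^2-\frac12I)b$, and the variance is at most $\nu/16$. For every $\|W\|\le1$, therefore,

$$\mathbb E\|x-W^2b\|^2\le\tfrac14(1-\nu/4)^2+\nu/16\le E_1^2-3\nu/64.$$

## 5. Conclusions.

On quadratics with a given bound on the condition number, and with $p\ge2n$ processors, the better of the Chebyshev iteration and Newton's method is optimal among deterministic methods within an absolute factor. Under Assumptions 3.1, processors beyond the first $2n$ do not reduce the worst case error at all. With $(q+1)(n+1)$ processors, the $m$-step termination of Byrd, Schnabel, and Shultz is thus optimal within an absolute factor whenever the Chebyshev iteration needs at least $m$ steps.

These are worst case results for large $n$. We have not optimized the constant $10^{-7}$, and the bounds say nothing about the small nonquadratic problems on which those authors observed gains. Two questions remain open: the largest fraction of the Hessian for which Theorem 3.1 holds, and whether the order of magnitude in Corollary 3.1 holds for randomized methods throughout its range.
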